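\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\hdim}{hdim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{K_{p}^{\ast}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Harmonic Widths in every Harmonic Dimension and the best
approximating differential equation of a given order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev's Harmonic Widths measure how well the set $\{u:\|L_{2p}u\|\leq1\}$
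is approximated by the solutions of an elliptic equation of order $2M$
together with $N$ further functions. He computed them for $M\leq p$ and for
$L_{2p}$ with constant coefficients. We compute them for all $M$ and $N$, for
operators with smooth coefficients and unique continuation. They vanish when
$M>p$. If the approximating equation is required to have constant
coefficients, a non-trivial Kolmogorov theorem holds for every $M\geq p$. For
$\Delta^{p}$ in the ball we find the exact widths for $N$ up to the space
dimension $n$. For $N=0$ the extremal operator is unique: it is $\Delta^{p}$
times $M-p$ explicit Helmholtz operators. For every constant coefficient
$L_{2p}$ in a smooth bounded domain the order of these widths is
$(M+N^{1/n})^{-2p}$.
\end{abstract}

\section{Introduction}

Kolmogorov \cite{Kol} determined, for every dimension, a subspace which best
approximates a Sobolev class on an interval. In a bounded domain
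$B\subset\R^{n}$, $n\geq2$, a natural counterpart of his class is
\begin{equation}
\K:=\Big\{u\in H^{2p}(B):\int_{B}|Lu|^{2}dx\leq1\Big\},\label{Kp}
\end{equation}
where $L=L_{2p}$ is elliptic of order $2p$. Since $\K$ contains the kernel of
$L$, it is at infinite distance from every finite-dimensional space. Kounchev
\cite{K2} therefore approximates it by sums $X_{M}+F_{N}$. Here $X_{M}$ is a
space of piecewise solutions of an elliptic equation of order $2M$, said to
have \emph{Harmonic Dimension} $M$, and $\dim F_{N}=N$. The infimum of the
errors is the \emph{Harmonic Width} $\hd_{M,N}(\K)$.

The main theorem of \cite{K2} concerns operators $L$ with constant
coefficients. It states that the width is infinite for $M<p$, and it
identifies an extremal space for $M=p$. A special case appeared in \cite{K1},
and the later paper \cite{K3} covers the same range $M\leq p$. In
Kolmogorov's theorem, however, the interesting dimensions are those above
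$p$. For approximation by polyharmonic functions of growing order there are
upper estimates of Jackson type \cite{K0}, but we know of no earlier
determination of a width or of an extremal space for $M>p$. This range is
our subject.

\subsection{The hierarchy above Harmonic Dimension $p$}

Our \textbf{first main result}, Theorem \ref{TAll}, completes Kounchev's
theorem and extends it to variable coefficients:
\[
\hd_{M,N}(\K)=
\begin{cases}
\infty, & M<p,\\
\lambda_{N+1}^{-1/2}, & M=p,\\
0, & M>p,
\end{cases}
\]
where $\lambda_{j}$ are the Dirichlet eigenvalues of $LL^{\ast}$. The last
line has no analog on an interval. One variable weight in the approximating
equation is enough to produce it.

To obtain a decreasing scale of widths one must thus restrict the
coefficients. We denote by $\hd_{M,N}^{c}$ the width in which all non-zero
constant coefficient operators of order at most $2M$ compete, elliptic or
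not. Our \textbf{second main result}, Theorem \ref{TBall}, treats
$L=\Delta^{p}$ in the unit ball. For every $M\geq p$,
\[
\hd_{M,0}^{c}(\K)=\Lambda_{M-p+1}^{-1/2},
\]
where $\Lambda_{j}$ is the $j$-th \emph{radial} Dirichlet eigenvalue of
$\Delta^{2p}$. Up to a factor, the only extremal operator is
\[
\Delta^{p}(\Delta+t_{1}^{2})\cdots(\Delta+t_{M-p}^{2}),
\]
where the $t_{j}$ are the first zeros of the Fourier transform of the
corresponding eigenfunction. We also find the exact width for
$1\leq N\leq n$, and an asymptotic formula with two terms for $N=o(M^{n})$.
It follows that polyharmonic functions of order $M$ are never extremal for
$M>p$, $N=0$. Asymptotically they lose the factor $(\pi/2)^{2p}$.

For general domains and constant coefficient $L$, Theorem \ref{TDomain} gives
the order $(M+N^{1/n})^{-2p}$. It also gives the sharp constant as
$M\rightarrow\infty$ for $\Delta^{p}$ in centrally symmetric convex domains.

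The proof of Theorem \ref{TBall} rests on a saddle point theorem for
polynomial weights in Paley--Wiener spaces. For power weights the inner
minimization problem was studied by Carneiro et al.\ \cite{Car}, who proved
that radial minimizers exist and computed the minimum in the integer cases.
We need the maximum of this minimum over all weights of a given degree. The
passage between radial and even entire functions is that of Holt and Vaaler
\cite{HV}. Dividing an extremal function by its first zeros is a familiar
device in Logan's problem, cf.\ \cite{GIT}. Our extremal space may be compared
with the optimal splines of Melkman and Micchelli \cite{MM}, whose knots are
zeros of an eigenfunction rather than of its Fourier transform.

\subsection{Plan of the paper}

Section \ref{SReminder} recalls the earlier results, and section
\ref{SElliptic} collects the facts on elliptic operators which we use. In
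section \ref{SAll} we compute all Harmonic Widths. Section \ref{SConst}
introduces $\hd_{M,N}^{c}$ and states the saddle point theorem, which is
proved in the Appendix. Sections \ref{SBall} and \ref{SDomain} treat the ball
and general domains. We end with open problems.

\section{The results of Kolmogorov and Kounchev - a reminder\label{SReminder}}

For a subspace $Y$ and a subset $K$ of $L_{2}$ put
\[
\dist(Y,K):=\sup_{u\in K}\inf_{v\in Y}\|u-v\|,
\]
where $\|\cdot\|$ is the $L_{2}$ norm. For the class $\|f^{(p)}\|\leq1$ on
$[0,1]$, Kolmogorov showed that the infimum of this distance over
$\dim Y=M$ is infinite if $M<p$. If $M\geq p$, it is the inverse square root
of the $(M-p+1)$-th Dirichlet eigenvalue of $(-1)^{p}d^{2p}/dt^{2p}$,
cf.\ \cite{Pin}.

From now on $n\geq2$, $p\geq1$, and $B\subset\R^{n}$ is a bounded domain with
smooth boundary. The operator $L$ has order $2p$. It is uniformly strongly
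elliptic, with $C^{\infty}$ coefficients, in a connected open set
$\Omega\supset\overline{B}$. We assume unique continuation for its formal
adjoint:
\begin{quote}
(UC) A solution of $L^{\ast}h=0$ in a connected open subset of $\Omega$
which vanishes on a non-empty open set vanishes identically.
\end{quote}
This is condition $(U)_{s}$ of \cite{K2}. It holds for analytic coefficients,
and for all second order operators with real principal part \cite{Aro}.

Functions are complex valued. If $L$ is real, all approximating spaces
constructed below can be taken real, so the results also hold over the reals.

The \emph{First Kind} spaces of Harmonic Dimension $M$ in \cite{K2} are
defined by operators $\prod_{j}Q_{j}\rho_{j}^{-1}$ of total order $2M$. The
$Q_{j}$ are uniformly strongly elliptic, and the smooth weights $\rho_{j}$ may
vanish only on the interfaces of a finite, piecewise smooth partition of $B$.
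We use just two consequences of that definition.
\begin{itemize}
\item[(F1)] If $\hdim X=M$, then $X\subset H^{2M}(B)$. Moreover there are an
open set $\mathcal{O}\subset B$ of full measure and an elliptic operator $P$
of order $2M$, with coefficients in $C^{\infty}(\mathcal{O})$, such that
$Pu=0$ in $\mathcal{O}$ for all $u\in X$.
\item[(F2)] If $P$ is uniformly strongly elliptic of order $2M$, with
coefficients in $C^{\infty}(\overline{B})$, then
$\{u\in H^{2M}(B):Pu=0\}$ is of First Kind and has Harmonic Dimension $M$.
\end{itemize}
The Harmonic Width is the following infimum over First Kind spaces $X$:
\[
\hd_{M,N}(\K):=\inf\{\dist(X+F,\K):\hdim X=M,\ \dim F\leq N\}.
\]

Let $0<\lambda_{1}\leq\lambda_{2}\leq\cdots$ and $\phi_{j}\in H_{0}^{2p}(B)$
be the eigenvalues and orthonormal eigenfunctions of
\begin{equation}
(L^{\ast}\phi_{j},L^{\ast}h)=\lambda_{j}(\phi_{j},h)\qquad
\text{for all }h\in H_{0}^{2p}(B).\label{eigen}
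\end{equation}
They exist by item 1 of Lemma \ref{LElliptic} below. Put
\[
\widetilde{X}_{p}:=\{u\in H^{2p}(B):Lu=0\},\qquad
\widetilde{F}_{N}:=\operatorname{span}\{L^{\ast}\phi_{j}:j\leq N\}.
\]
Up to normalization, the $L^{\ast}\phi_{j}$ are the principal axes
$\psi_{j}$ of \cite{K2}. The main theorem of that paper is the following. We
shall not use it.

\begin{proposition}[Kounchev]
Let $L$ have constant coefficients. Then $\hd_{M,N}(\K)=\infty$ for $M<p$,
and $\hd_{p,N}(\K)=\dist(\widetilde{X}_{p}+\widetilde{F}_{N},\K)$.
\end{proposition}

\section{A reminder on elliptic operators and duality\label{SElliptic}}

We write $D=-i\partial$ and
$\widehat{g}(\zeta)=\int g(x)e^{-ix\cdot\zeta}dx$. For a polynomial $P$, the
polynomial with conjugate coefficients is $\overline{P}$, so that
$P(D)^{\ast}=\overline{P}(D)$. Let $\dot{H}^{\sigma}$ be the space of elements
of $H^{\sigma}(\R^{n})$ supported in $\overline{B}$. For integers $m\geq0$,
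extension by zero identifies $H_{0}^{m}(B)$ with $\dot{H}^{m}$, and
$\dot{H}^{-m}$ is the dual of $H^{m}(B)$. The next two lemmas are standard
duality arguments of Lax--Malgrange type.

\begin{lemma}\label{LElliptic}
1. We have $\|h\|_{H^{2p}}\leq C\|L^{\ast}h\|$ for $h\in H_{0}^{2p}(B)$.

2. For every integer $m\geq0$ the map $L:H^{2p+m}(B)\rightarrow H^{m}(B)$ is
onto. The orthogonal complement of its kernel in $L_{2}(B)$ is
$L^{\ast}H_{0}^{2p}(B)$.
\end{lemma}

\begin{proof}
We use interior elliptic regularity in $\Omega$. If a distribution $T$ is
supported in $\overline{B}$ and $L^{\ast}T\in\dot{H}^{\sigma-2p}$, then
$T\in\dot{H}^{\sigma}$ and
\[
\|T\|_{H^{\sigma}}\leq
C\big(\|L^{\ast}T\|_{H^{\sigma-2p}}+\|T\|_{H^{\sigma-1}}\big).
\]
If $L^{\ast}T=0$, then $T$ is smooth, and $T=0$ by (UC). Hence Rellich's
theorem allows us to drop the last term. For $\sigma=2p$ this is item 1.

For $\sigma=-m$ we find that
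$L^{\ast}:\dot{H}^{-m}\rightarrow\dot{H}^{-m-2p}$ is injective with closed
range. This is the adjoint of the map in item 2. So that map is onto, and the
annihilator of its kernel is $L^{\ast}\dot{H}^{-m}$. By regularity,
$L^{\ast}T$ lies in $L_{2}$ exactly when $T\in\dot{H}^{2p}$.
\end{proof}

\begin{lemma}\label{LDual}
Let $Y$ be a subspace of $L_{2}(B)$. If
$Y^{\perp}\not\subset L^{\ast}H_{0}^{2p}(B)$, then $\dist(Y,\K)=\infty$.
Otherwise
\begin{equation}
\dist(Y,\K)=\sup\{\|h\|:h\in H_{0}^{2p}(B),\ L^{\ast}h\perp Y,\
\|L^{\ast}h\|\leq1\}.\label{dual}
\end{equation}
\end{lemma}

\begin{proof}
The distance is the supremum of $|(u,f)|$ over $u\in\K$ and $f\in Y^{\perp}$,
$\|f\|\leq1$. If $f\notin L^{\ast}H_{0}^{2p}(B)$, then $f$ is not orthogonal
to the subspace $\widetilde{X}_{p}\subset\K$, and the supremum over $u$ is
infinite. If $f=L^{\ast}h$, then $(u,f)=(Lu,h)$. Since $Lu$ runs through the
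unit ball of $L_{2}(B)$, the supremum over $u$ is $\|h\|$.
\end{proof}

\section{Harmonic Widths in every Harmonic Dimension\label{SAll}}

\begin{theorem}\label{TAll}
Let $L$ be as in section \ref{SReminder}, and let $N\geq0$.

1. If $M<p$, then $\hd_{M,N}(\K)=\infty$.

2. If $M=p$, then
$\hd_{p,N}(\K)=\dist(\widetilde{X}_{p}+\widetilde{F}_{N},\K)
=\lambda_{N+1}^{-1/2}$.

3. If $M>p$, then $\hd_{M,N}(\K)=0$, and the infimum is not attained. More
precisely, for every $\eps>0$ there is a positive $\rho\in C^{\infty}(\R^{n})$
such that the space
\[
X(\rho):=\Big\{u\in H^{2M}(B):(-\Delta)^{M-p}\frac{1}{\rho}Lu=0\Big\}
\]
satisfies $\dist(X(\rho),\K)\leq\eps$.
\end{theorem}

\begin{proof}
\textbf{(1)} Let $\hdim X=M\leq p$, $\dim F\leq N$ and
$\dist(X+F,\K)<\infty$. Take $P$ and $\mathcal{O}$ from (F1). Lemma
\ref{LRigid} below gives $P=c(x)L$ in $\mathcal{O}$. Since $P$ is elliptic of
order $2M$, the function $c$ has no zeros and $M=p$. This proves item 1.

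\textbf{(2)} For $M=p$ it also follows that every $u\in X$ satisfies $Lu=0$
almost everywhere. Thus $X\subset\widetilde{X}_{p}$, and it suffices to
consider $Y=\widetilde{X}_{p}+F$. The condition $L^{\ast}h\perp Y$ then
reduces to $L^{\ast}h\perp F$, which imposes at most $N$ linear conditions on
$h$. By (\ref{dual}) and the min-max principle,
$\dist(Y,\K)\geq\lambda_{N+1}^{-1/2}$. For $F=\widetilde{F}_{N}$ the
conditions are $h\perp\phi_{1},\dots,\phi_{N}$, by (\ref{eigen}), and equality
holds.

\textbf{(3)} Let $M>p$. By (F2), $\hdim X(\rho)=M$. The space $X(\rho)$
contains the kernel of $L$ in $H^{2M}(B)$, so (\ref{dual}) applies to it by
Lemma \ref{LElliptic}. For each harmonic polynomial $v$ the same lemma gives
$u\in H^{2M}(B)$ with $Lu=\rho v$, and this $u$ belongs to $X(\rho)$.
Therefore, for $h\in H_{0}^{2p}(B)$,
\begin{equation}
L^{\ast}h\perp X(\rho)\quad\Longrightarrow\quad h\perp\rho v
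\ \text{ for all harmonic polynomials }v.\label{rhov}
\end{equation}

The set $\mathcal{S}=\{h\in H_{0}^{2p}(B):\|L^{\ast}h\|\leq1\}$ is precompact
in $L_{2}(B)$. Put $\delta=\eps/4$ and choose
$h_{1},\dots,h_{m}\in C_{c}(B)$ such that every element of $\mathcal{S}$ is
within $\delta$ of one of them. Take the closed cubes of a fine grid which lie
in $B$, shrink each slightly about its centre, and call the union $E$. If the
grid is fine enough and the shrinking slight enough, there are functions
$s_{i}$, constant on each cube and zero outside $E$, with
$\|h_{i}-s_{i}\|<\delta$.

We now use Walsh's theorem (\cite{Wal}; see \cite{Gar}, chapter 1): a function
harmonic near a compact set with connected complement is a uniform limit of
harmonic polynomials on that set. The cubes of $E$ are disjoint, and
$\R^{n}\setminus E$ is connected because $n\geq2$. Hence there are harmonic
polynomials $v_{i}$ with $\|s_{i}-1_{E}v_{i}\|<\delta$. Having fixed them,
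choose a smooth $\rho>0$ such that
\[
\|\rho-1_{E}\|_{L_{2}(B)}\cdot\max_{i}\sup_{B}|v_{i}|<\delta.
\]
Every $h\in\mathcal{S}$ is then within $\eps$ of some $\rho v_{i}$. If in
addition $L^{\ast}h\perp X(\rho)$, then (\ref{rhov}) gives
$\|h\|\leq\|h-\rho v_{i}\|\leq\eps$. Thus $\dist(X(\rho),\K)\leq\eps$.

\textbf{(4)} Let $X$ be any First Kind space, with $P$ and $\mathcal{O}$ as in
(F1). The space $P^{\ast}C_{c}^{\infty}(\mathcal{O})$ is orthogonal to $X$. It
is infinite-dimensional, as it has non-zero elements supported in any ball in
$\mathcal{O}$. So $X+F$ is not dense when $\dim F<\infty$. Since $\K$ spans a
dense subspace, $\dist(X+F,\K)>0$.
\end{proof}

\begin{remark}\label{RCollapse}
The operator $\rho(-\Delta)^{M-p}\rho^{-1}L$ has the same principal part as
$(-\Delta)^{M-p}L$. Thus the widths still vanish if only the lower order
coefficients are allowed to vary. For $L=(-\Delta)^{p}$ the spaces $X(\rho)$
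also satisfy the narrower definition of \cite{K3}, which admits only second
order factors with the maximum principle.
\end{remark}

It remains to prove the lemma used in step (1). It replaces the division
lemma of \cite{K2}, whose proof uses exponential solutions.

\begin{lemma}\label{LRigid}
Let $\mathcal{O}\subset B$ be open, and let $P$ be any operator of order at
most $2p$ with coefficients in $C^{\infty}(\mathcal{O})$. Let
$X\subset L_{2}(B)$ be a subspace whose elements satisfy $Pu=0$ in
$\mathcal{O}$. If $\dist(X+F,\K)<\infty$ for some $F$ of finite dimension $N$,
then $P=cL$ in $\mathcal{O}$, with $c\in C^{\infty}(\mathcal{O})$.
\end{lemma}

\begin{proof}
The space
$\mathcal{G}=\{g\in C_{c}^{\infty}(\mathcal{O}):P^{\ast}g\perp F\}$ has
codimension at most $N$. By Lemma \ref{LDual}, the operator $T=P$ satisfies
\begin{equation}
T^{\ast}\mathcal{G}\subset L^{\ast}H_{0}^{2p}(B).\label{incl}
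\end{equation}

\textbf{(1)} Let $T$ be any operator of order $m$ with smooth coefficients in
$\mathcal{O}$ which satisfies (\ref{incl}). Let $T_{0}$ and $L_{0}$ be the
principal symbols of $T$ and $L$ at a point of $\mathcal{O}$, which we take as
the origin. We claim that $L_{0}$ divides $T_{0}$. We may assume
$T_{0}\neq0$.

Let $U$ be the unit ball, and fix $\chi\in C_{c}^{\infty}(U)$ with
$\widehat{\chi}(0)\neq0$. For small $\eps$ there is a polynomial
$\gamma_{\eps}$ in one variable, of degree at most $N$ and with coefficient
vector of length one, such that $g_{\eps}=\gamma_{\eps}(D_{1})\chi$ satisfies
$g_{\eps}(\cdot/\eps)\in\mathcal{G}$. Hence
\[
T^{\ast}[g_{\eps}(\cdot/\eps)]=L^{\ast}w_{\eps},\qquad
w_{\eps}\in H_{0}^{2p}(B).
\]
In the connected set $\Omega\setminus\eps\overline{U}$ we have
$L^{\ast}w_{\eps}=0$, and $w_{\eps}=0$ outside $\overline{B}$. By (UC),
$w_{\eps}$ is supported in $\eps\overline{U}$. So
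$h_{\eps}(y)=\eps^{m-2p}w_{\eps}(\eps y)$ lies in $H_{0}^{2p}(U)$ and solves
\[
\eps^{2p}L^{\ast}(\eps y,D_{y}/\eps)h_{\eps}
=\eps^{m}T^{\ast}(\eps y,D_{y}/\eps)g_{\eps}.
\]
As $\eps\rightarrow0$, the coefficients of these two operators converge
uniformly on $\overline{U}$ to those of $\overline{L_{0}}(D)$ and
$\overline{T_{0}}(D)$. Plancherel's theorem and Poincar\'{e}'s inequality give
$\|h\|_{H^{2p}}\leq C\|\overline{L_{0}}(D)h\|$ on $H_{0}^{2p}(U)$. It follows
that $h_{\eps}$ is bounded in $H_{0}^{2p}(U)$ for small $\eps$.

Along a subsequence, $h_{\eps}\rightarrow h$ weakly and
$\gamma_{\eps}\rightarrow\gamma\neq0$. We obtain the identity of entire
functions
\[
\overline{L_{0}}(\zeta)\widehat{h}(\zeta)
=\overline{T_{0}}(\zeta)\gamma(\zeta_{1})\widehat{\chi}(\zeta).
\]
Comparing the Taylor terms of lowest degree at $0$, we see that $L_{0}$
divides $\zeta_{1}^{j}T_{0}$ for some $j$. But $\zeta_{1}$ does not divide
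$L_{0}$, since $L_{0}(0,\dots,0,1)\neq0$. This proves the claim.

\textbf{(2)} By the claim, the part of order $2p$ of $P$ is $c(x)$ times that
of $L$. The function $c$ is smooth, being the ratio of the coefficients of
$D_{1}^{2p}$. The operator $T=P-cL$ has order less than $2p$. It satisfies
(\ref{incl}), because $T^{\ast}g=P^{\ast}g-L^{\ast}(\overline{c}g)$. If
$T\neq0$, its principal symbol at some point is a non-zero polynomial of
degree less than $2p$. This contradicts the claim.
\end{proof}

\section{Widths with constant coefficients and a saddle point
theorem\label{SConst}}

Theorem \ref{TAll} and Remark \ref{RCollapse} lead to the following notion.

\begin{definition}
For a non-zero complex polynomial $P$ in $n$ variables let
$X_{P}:=\{u\in L_{2}(B):P(D)u=0\text{ in }B\}$. We put
\[
\hd_{M,N}^{c}(\K):=\inf\{\dist(X_{P}+F,\K):P\neq0,\ \deg P\leq2M,\
\dim F\leq N\}.
\]
\end{definition}

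For every such $P$ we have
\begin{equation}
\overline{P}(D)H_{0}^{2M}(B)\subset X_{P}^{\perp}.\label{perp}
\end{equation}
If $P$ is strongly elliptic of degree $2M$, Lemma \ref{LElliptic} applies to
$P(D)$. It shows that equality holds in (\ref{perp}), and that $X_{P}$ is the
closure of the First Kind space $X_{P}\cap H^{2M}(B)$. All our upper bounds
use polynomials of this kind. Hence Theorems \ref{TBall} and \ref{TDomain}
remain true if only First Kind spaces with constant coefficients compete.

For an integer $d\geq2$ let $U_{d}$ be the unit ball of $\R^{d}$. Let
$\Lambda_{1}(d)\leq\Lambda_{2}(d)\leq\cdots$ be the eigenvalues of
\begin{equation}
\Delta^{2p}\phi=\Lambda\phi\quad\text{in }U_{d},\qquad
\phi\in H_{0}^{2p}(U_{d}),\quad\phi\text{ radial}.\label{radial}
\end{equation}

\begin{lemma}\label{LBessel}
Let $\nu=d/2-1$, and let $j_{\nu,i}$ be the $i$-th positive zero of the Bessel
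function $J_{\nu}$. Then
\[
j_{\nu,i}\leq\Lambda_{i}(d)^{1/(4p)}\leq j_{\nu,i+p},\qquad
\Big|\Lambda_{i}(d)^{1/(4p)}-\pi\Big(i+\frac{d}{4}\Big)\Big|
\leq C_{p}\Big(1+\frac{d^{2}}{i}\Big).
\]
\end{lemma}

\begin{proof}
Consider the radial $u\in H^{2p}(U_{d})$ with $\Delta^{m}u=0$ on the sphere
for $0\leq m<p$. On this space the min-max values of
$\|\Delta^{p}u\|^{2}/\|u\|^{2}$ are $j_{\nu,i}^{4p}$. The radial part of
$H_{0}^{2p}(U_{d})$ is cut out by the $p$ further conditions
$\partial_{r}\Delta^{m}u(1)=0$. This gives the first assertion.

The function $y=\sqrt{x}J_{\nu}(x)$ solves $y''+(1-\beta x^{-2})y=0$, with
$\beta=\nu^{2}-1/4$. Its Pr\"{u}fer angle satisfies
$\theta'=1-\beta x^{-2}\sin^{2}\theta$ and grows by $\pi$ between consecutive
zeros. Integrate from $j_{\nu,i}$ to $j_{\nu,m}$, and use the classical limit
$j_{\nu,m}-\pi m\rightarrow\pi(\nu/2-1/4)$ as $m\rightarrow\infty$. We get
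\[
|j_{\nu,i}-\pi(i+\nu/2-1/4)|\leq|\beta|/j_{\nu,i}.
\]
Since $j_{\nu,i}\geq j_{0,i}>i$, the second assertion follows.
\end{proof}

Let $\E$ be the space of entire functions $G$ of one variable such that
\[
|G(t^{2})|\leq C(1+|t|)^{C}e^{|\operatorname{Im}t|}\qquad
\text{for all }t\in\mathbb{C},
\]
with some $C=C(G)$. It is closed under multiplication by polynomials, and
under division by polynomials when the quotient is entire. We put
\[
\langle f\rangle_{d}:=\int_{0}^{\infty}f(s)s^{d/2-1}ds,\qquad
\E_{d}^{m}:=\{G\in\E:\|G\|_{m}^{2}:=\langle(1+s)^{m}|G|^{2}\rangle_{d}
<\infty\}.
\]
The relation $\widehat{g}(\xi)=G(|\xi|^{2})$ identifies $\E_{d}^{m}$ with the
radial part of $H_{0}^{m}(U_{d})$. This follows from the
Paley--Wiener--Schwartz theorem and the inequality
$|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\leq|\operatorname{Im}\zeta|$ for
$\zeta\in\mathbb{C}^{d}$, cf.\ \cite{HV}.

Let $\W_{q}$ be the set of non-zero real polynomials of degree at most $q$
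which are non-negative on $[0,\infty)$. For $W\in\W_{q}$ define
\begin{equation}
e_{d}(W):=\inf_{0\neq G\in\E_{d}^{2p+\deg W}}
\frac{\langle s^{2p}W|G|^{2}\rangle_{d}}{\langle W|G|^{2}\rangle_{d}},
\qquad\mu_{q}(d):=\sup_{W\in\W_{q}}e_{d}(W).\label{ed}
\end{equation}

\begin{theorem}\label{TSaddle}
Let $d\geq2$ and $q,k,l\geq0$ be integers.

1. For $W\in\W_{q}$ we have $e_{d}(s^{l}W)=e_{d+2l}(W)$ and
$e_{d}(sW)>e_{d}(W)$.

2. There is a non-zero $G_{\ast}\in\E_{d}^{2p+q}$ such that
\begin{equation}
\big\langle(s^{2p}-\mu_{q}(d))\,W|G_{\ast}|^{2}\big\rangle_{d}\leq0\qquad
\text{for all }W\in\W_{q}.\label{saddle}
\end{equation}

3. We have $\mu_{2k}(d)=\Lambda_{k+1}(d)$ and
$\mu_{2k+1}(d)=\Lambda_{k+1}(d+2)$.

4. The eigenvalue $\Lambda_{k+1}(d)$ of (\ref{radial}) is simple. The Fourier
transform of its eigenfunction, as a function of $|\xi|$, has exactly $k$
zeros $0<t_{1}<\dots<t_{k}$ in $[0,\Lambda_{k+1}(d)^{1/(4p)}]$. The polynomial
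\begin{equation}
A_{k,d}(s):=\prod_{j=1}^{k}(s-t_{j}^{2})\label{A}
\end{equation}
satisfies $e_{d}(A_{k,d}^{2})=\Lambda_{k+1}(d)$. For $q=2k$, equality holds in
(\ref{saddle}) only for constant multiples of $A_{k,d}^{2}$.
\end{theorem}

The proof is in section \ref{SAppendix}. The point of item 2 is that one
function $G_{\ast}$ serves for all weights. It will provide a test function
against all differential operators of a given order. By item 3 and Lemma
\ref{LBessel},
\begin{equation}
\mu_{q}(n)^{1/(4p)}=\frac{\pi q}{2}+O(1).\label{muq}
\end{equation}

Finally, let $\Pi_{l}$ be the space of polynomials in $n$ variables of degree
at most $l$, with $\Pi_{-1}=\{0\}$. To $N\geq0$ we attach the integer
$l=l(N)\geq0$ defined by
\begin{equation}
\dim\Pi_{l-1}=\binom{n+l-1}{n}\leq N<\binom{n+l}{n}=\dim\Pi_{l}.\label{lN}
\end{equation}
It satisfies $l\leq(n!N)^{1/n}<l+n$.

\section{Kolmogorov's theorem in the ball for all $M\geq p$\label{SBall}}

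\begin{theorem}\label{TBall}
Let $B$ be the unit ball of $\R^{n}$ and $L=(-\Delta)^{p}$. Let $M\geq p$ and
$k=M-p$.

1. We have
\[
\hd_{M,0}^{c}(\K)=\Lambda_{k+1}(n)^{-1/2}.
\]
A space $X_{P}$ with $\deg P\leq2M$ is extremal if and only if $P(D)$ is a
non-zero constant multiple of $\Delta^{p}A_{k,n}(-\Delta)$.

2. For $1\leq N\leq n$ we have
\[
\hd_{M,N}^{c}(\K)=\Lambda_{k+1}(n+2)^{-1/2}.
\]

3. For all $N\geq0$, with an implied constant depending only on $n$ and $p$,
\[
\hd_{M,N}^{c}(\K)^{-1/(2p)}=\pi M+\frac{\pi}{2}(n!N)^{1/n}
+O\Big(1+\frac{N^{2/n}}{M}\Big).
\]
\end{theorem}

\begin{proof}
Let $l=l(N)$. In steps (1)--(3) we prove
\begin{equation}
\mu_{2k+l}(n)^{-1/2}\leq\hd_{M,N}^{c}(\K)\leq\Lambda_{k+1}(n+2l)^{-1/2}.
\label{twosided}
\end{equation}

\textbf{(1)} For the upper bound put $A=A_{k,n+2l}$,
$\Lambda=\Lambda_{k+1}(n+2l)$ and $P(\xi)=|\xi|^{2p}A(|\xi|^{2})$. The
Laplacian maps the polynomials onto themselves. So there is a space $F$ of
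polynomials with $LF=\Pi_{l-1}$ and $\dim F=\dim\Pi_{l-1}\leq N$.

Since equality holds in (\ref{perp}), an element of $(X_{P}+F)^{\perp}$ has
the form $Lh$, where
\[
h=A(-\Delta)g,\qquad g\in H_{0}^{2M}(B),\qquad h\perp\Pi_{l-1}.
\]
Thus $\widehat{h}(\xi)=O(|\xi|^{l})$ at the origin. The same is true of
$\widehat{g}$, because $A(0)\neq0$.

For almost every unit vector $\omega$, the function
$t\mapsto\widehat{g}(t\omega)$ is square integrable on $\R$ with the weight
$(1+t^{2})^{2M}|t|^{n-1}$. Its even and odd parts then have the form
$t^{m}G(t^{2})$, with $m\in\{l,l+1\}$ and $G\in\E_{n}^{2M+m}$. By items 1 and
4 of Theorem \ref{TSaddle},
\[
e_{n}(s^{m}A^{2})\geq e_{n}(s^{l}A^{2})=e_{n+2l}(A^{2})=\Lambda.
\]
The two parts are orthogonal with respect to even weights. Therefore
\[
\int_{\R}(t^{4p}-\Lambda)A(t^{2})^{2}|\widehat{g}(t\omega)|^{2}|t|^{n-1}dt
\geq0.
\]
Integration over $\omega$ gives $\|Lh\|^{2}\geq\Lambda\|h\|^{2}$. By Lemma
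\ref{LDual}, $\dist(X_{P}+F,\K)\leq\Lambda^{-1/2}$.

\textbf{(2)} Now let $P\neq0$ and $F$ be arbitrary, with $\deg P\leq2M$,
$\dim F\leq N$ and $\dist(X_{P}+F,\K)<\infty$. Fix $\chi\in C_{c}^{\infty}(B)$
with $\widehat{\chi}(0)\neq0$. There is a polynomial $\gamma\neq0$ in one
variable such that $\overline{P}(D)\gamma(D_{1})\chi\perp F$. By (\ref{perp})
and Lemma \ref{LDual}, this function equals $Lw$ with $w\in H_{0}^{2p}(B)$.
Near the origin we thus have
\[
\overline{P}(\zeta)\gamma(\zeta_{1})
=(\zeta\cdot\zeta)^{p}\,\widehat{w}(\zeta)/\widehat{\chi}(\zeta).
\]
So $(\zeta\cdot\zeta)^{p}$ divides every homogeneous part of the polynomial on
the left. It is coprime to $\gamma(\zeta_{1})$, since $n\geq2$. Hence
\[
\overline{P}(\xi)=|\xi|^{2p}Q(\xi),\qquad\deg Q\leq2k.
\]

\textbf{(3)} Take $G_{\ast}$ from Theorem \ref{TSaddle} with $d=n$ and
$q=2k+l$. Let $g_{\ast}\in H_{0}^{2M+l}(B)$ be the corresponding radial
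function. For $S\in\Pi_{l}$ put
\[
h=Q(D)S(D)g_{\ast}\in H_{0}^{2p}(B).
\]
Then $Lh=\overline{P}(D)S(D)g_{\ast}$ is orthogonal to $X_{P}$. Since
$\dim\Pi_{l}>N$, we can choose $S\neq0$ so that also $Lh\perp F$. Clearly
$h\neq0$. The spherical integral
\[
W(t^{2}):=\int_{|\omega|=1}|Q(t\omega)S(t\omega)|^{2}d\omega
\]
is an even polynomial in $t\in\R$ of degree at most $2q$, and $W\in\W_{q}$. By
Plancherel's theorem and (\ref{saddle}), with a constant $c_{n}>0$,
\begin{equation}
\|Lh\|^{2}-\mu_{q}(n)\|h\|^{2}
=c_{n}\big\langle(s^{2p}-\mu_{q}(n))W|G_{\ast}|^{2}\big\rangle_{n}\leq0.
\label{test}
\end{equation}
Lemma \ref{LDual} gives $\dist(X_{P}+F,\K)\geq\mu_{q}(n)^{-1/2}$. This proves
(\ref{twosided}).

\textbf{(4)} We have $l=0$ for $N=0$, and $l=1$ for $1\leq N\leq n$. In these
cases the two sides of (\ref{twosided}) agree, by item 3 of Theorem
\ref{TSaddle}. This gives the values in items 1 and 2, and the spaces of step
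(1) are extremal.

Suppose that $N=0$ and that $X_{P}$ is extremal. Then equality holds in
(\ref{test}), with $S=1$. So $W$ is a multiple of $A_{k,n}^{2}$, and $Q$
vanishes on the spheres $|\xi|=t_{j}$. For each unit vector $\omega$ the
polynomial $t\mapsto Q(t\omega)$ has degree at most $2k$ and the $2k$ zeros
$\pm t_{j}$. Hence $Q(t\omega)=Q(0)A_{k,n}(t^{2})/A_{k,n}(0)$, which is the
uniqueness assertion.

\textbf{(5)} By Lemma \ref{LBessel}, (\ref{muq}) and $k+1\geq M/p$, both
$\mu_{2k+l}(n)^{1/(4p)}$ and $\Lambda_{k+1}(n+2l)^{1/(4p)}$ are equal to
$\pi(M+l/2)+O(1+l^{2}/M)$. Item 3 now follows from (\ref{twosided}) and
$l\leq(n!N)^{1/n}<l+n$.
\end{proof}

For example, let $p=1$ and $n=3$. Then (\ref{radial}) is the radial clamped
plate problem, and
\[
\hd_{M,0}^{c}(K_{1}^{\ast})=\kappa_{M}^{-2},
\]
where $\kappa_{M}$ is the $M$-th positive root of $\tan\kappa=\tanh\kappa$.

\begin{remark}
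Let $X_{P}$ be the space of polyharmonic functions of order $M$, that is,
$P=|\xi|^{2M}$. The splitting into even and odd parts in step (1), with
$A=s^{k}$ and $l=0$, gives $\dist(X_{P},\K)\leq e_{n}(s^{2k})^{-1/2}$. Radial
functions $g$ give the opposite inequality. Hence
\[
\dist(X_{P},\K)=\Lambda_{1}(n+4k)^{-1/2}\sim(2M)^{-2p}\qquad
\text{as }M\rightarrow\infty,
\]
by Lemma \ref{LBessel} and the classical relation $j_{\nu,i}\sim\nu$ for fixed
$i$. The optimal error is asymptotic to $(\pi M)^{-2p}$.
\end{remark}

\section{General domains and operators\label{SDomain}}

\begin{theorem}\label{TDomain}
Let $L$ have constant coefficients, and let $M\geq p$ and $N\geq0$. All
constants below depend only on $B$ and $L$.

1. There are $c,C>0$ such that
\[
c\,(M+N^{1/n})^{-2p}\leq\hd_{M,N}^{c}(\K)\leq C\,(M+N^{1/n})^{-2p}.
\]

2. Let the principal part of $L$ be $(-\Delta)^{p}$. Suppose that $B$ contains
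a ball of radius $r$ and lies in a slab of width $2r$. Then
\[
\hd_{M,N}^{c}(\K)^{-1/(2p)}=\frac{\pi M}{r}+O(1+N^{1/n}).
\]
In particular this holds if $B$ is centrally symmetric and convex, with
inradius $r$.
\end{theorem}

\begin{proof}
Write $L(\xi)$ for the symbol. Let $a^{2p}$ and $b^{2p}$, with $a,b>0$, be the
maximum and the minimum of the modulus of the principal symbol on the unit
sphere. Let $B$ contain a ball of radius $r$ and lie in a slab of width $2R$.

\textbf{(1)} We first bound the width from below. Take the centre of the ball
as the origin. Let $l=l(N)$ and $q=2M+l$, and take $G_{\ast}$ from Theorem
\ref{TSaddle} with $d=n$. Define $g\in H_{0}^{2p+q}(B)$ by
$\widehat{g}(\xi)=G_{\ast}(r^{2}|\xi|^{2})$.

Given $P$ and $F$, choose $0\neq S\in\Pi_{l}$ such that
$f=\overline{P}(D)S(D)g$ is orthogonal to $F$. Then
$0\neq f\in H_{0}^{2p}(B)$ and $f\perp X_{P}+F$. Spherical integration, as in
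(\ref{test}), gives
\[
\|\Delta^{p}f\|\leq\tau^{2p}\|f\|,\qquad\tau:=\mu_{q}(n)^{1/(4p)}/r.
\]
H\"{o}lder's inequality on the Fourier side yields
$\|D^{\alpha}f\|\leq\tau^{|\alpha|}\|f\|$ for $|\alpha|\leq2p$. Therefore
$0<\|Lf\|\leq(a\tau+C)^{2p}\|f\|$. The function $f/\|Lf\|$ belongs to $\K$,
and its distance from $X_{P}+F$ is its norm. By (\ref{muq}),
\begin{equation}
\hd_{M,N}^{c}(\K)^{-1/(2p)}\leq\frac{a\pi M}{r}+C(1+N^{1/n}).\label{low}
\end{equation}

\textbf{(2)} For the upper bound choose Euclidean coordinates
$x=(x_{1},x')$ such that $B\subset\{|x_{1}|<R\}$. Put $k=M-p$,
$\theta_{j}=\pi(j-1/2)/R$, and
\[
Q_{\eps}(\xi):=\prod_{j=1}^{k}(\xi_{1}^{2}+\eps|\xi'|^{2}-\theta_{j}^{2}),
\qquad\eps>0.
\]
The polynomial $P=Q_{\eps}L$ is strongly elliptic of degree $2M$, so
$X_{P}^{\perp}=L^{\ast}Q_{\eps}(D)H_{0}^{2M}(B)$. By Lemma \ref{LDual} there
is $h_{\eps}\in Q_{\eps}(D)H_{0}^{2M}(B)$ with
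\[
\|L^{\ast}h_{\eps}\|\leq1,\qquad\|h_{\eps}\|\geq\hd_{M,0}^{c}(\K)-\eps.
\]
Along a sequence $\eps\rightarrow0$, the functions $h_{\eps}$ converge to some
$h$, weakly in $H_{0}^{2p}(B)$ and strongly in $L_{2}(B)$. Thus
$\|L^{\ast}h\|\leq1$ and $\|h\|\geq\hd_{M,0}^{c}(\K)$. The transforms
$\widehat{h}_{\eps}$ converge uniformly on $\R^{n}$ and vanish where
$Q_{\eps}$ does. Hence $\widehat{h}(\pm\theta_{j},\xi')=0$ for $j\leq k$ and
all $\xi'\in\R^{n-1}$.

The functions $e^{\pm i\theta_{j}x_{1}}$, $j\geq1$, form an orthogonal basis
of $L_{2}(-R,R)$. So every $v\in L_{2}(B)$ satisfies
\[
\|v\|^{2}=\frac{1}{2R(2\pi)^{n-1}}\sum_{j\geq1}\sum_{\pm}
\int_{\R^{n-1}}|\widehat{v}(\pm\theta_{j},\xi')|^{2}d\xi'.
\]
Applying this to $h$ and to $L^{\ast}h$, we get
$1\geq\|h\|\inf_{|\xi|\geq\theta_{k+1}}|L(\xi)|$. Since
$|L(\xi)|^{1/(2p)}\geq b|\xi|-C$, and since the width does not increase with
$N$,
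\begin{equation}
\hd_{M,N}^{c}(\K)^{-1/(2p)}\geq\frac{b\pi M}{R}-C.\label{up}
\end{equation}
Under the assumptions of item 2 we have $a=b=1$ and $R=r$, so that item
follows from (\ref{low}) and (\ref{up}). For a centrally symmetric convex
domain, the slab is bounded by the supporting hyperplanes at two opposite
points where the concentric inscribed ball touches the boundary.

\textbf{(3)} For $P=|\xi|^{2k}L$ we have $X_{P}\supset\widetilde{X}_{p}$.
Hence $\hd_{M,N}^{c}(\K)\leq\lambda_{N+1}^{-1/2}$, by Theorem \ref{TAll}.
Regard $H_{0}^{2p}(B)$ as a subspace of the periodic Sobolev space on a cube
containing $\overline{B}$. Item 1 of Lemma \ref{LElliptic} and the min-max
principle then give $\lambda_{N+1}\geq c(N+1)^{4p/n}$. Thus
\[
\hd_{M,N}^{c}(\K)^{-1/(2p)}\geq c\,(N+1)^{1/n}.
\]
Together with (\ref{low}) and (\ref{up}) this proves item 1.
\end{proof}

\section{Appendix, Proof of Theorem \ref{TSaddle}\label{SAppendix}}

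\begin{proof}
For $\lambda\geq0$ and a polynomial $W$ we write
\[
J_{\lambda}(W,G):=\langle(s^{2p}-\lambda)W|G|^{2}\rangle_{d},\qquad
s_{\lambda}:=\lambda^{1/(2p)}.
\]
The product $(s^{2p}-\lambda)(s-s_{\lambda})$ is positive for
$0\leq s\neq s_{\lambda}$. Hence, for $W\in\W_{q}$ and
$0\neq G\in\E_{d}^{2p+\deg W+1}$,
\begin{equation}
J_{\lambda}(sW,G)>s_{\lambda}J_{\lambda}(W,G).\label{mono}
\end{equation}

\textbf{(1)} \emph{Existence of minimizers.} Let $W\in\W_{q}$ and
$m=2p+\deg W$. The embedding $\E_{d}^{m}\subset\E_{d}^{0}$ is compact, by
Rellich's theorem. For $V\in\W_{\deg W}$ the polynomial $(s^{2p}-\lambda)V$ is
bounded below on $[0,\infty)$. So $J_{\lambda}(V,\cdot)$ is weakly
sequentially lower semicontinuous on $\E_{d}^{m}$. Moreover
$(s^{2p}-\lambda)W\geq c(1+s)^{m}-C$ with $c>0$, whence
\[
J_{\lambda}(W,G)\geq c\|G\|_{m}^{2}-C\|G\|_{0}^{2}.
\]
These facts imply the following.
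\begin{quote}
(C) If $\|G_{j}\|_{m}=1$ and $\limsup J_{\lambda}(W,G_{j})\leq0$, then a
subsequence converges weakly in $\E_{d}^{m}$ to some $G\neq0$ with
$J_{\lambda}(W,G)\leq0$.
\end{quote}
Take $\lambda=e_{d}(W)$ and apply (C) to a minimizing sequence. We see that
the infimum in (\ref{ed}) is attained, and in particular $\lambda>0$. The
minimizers, together with $0$, form the null space of the non-negative
Hermitian form $J_{\lambda}(W,\cdot)$. So every minimizer $G$ satisfies
\begin{equation}
\langle(s^{2p}-\lambda)WG\overline{G_{1}}\rangle_{d}=0\qquad
\text{for all }G_{1}\in\E_{d}^{m}.\label{EL}
\end{equation}

\textbf{(2)} \emph{Item 1 and uniqueness of minimizers.} The identity in item
1 holds because $\E_{d}^{m+l}=\E_{d+2l}^{m}$ as sets. Keep $\lambda=e_{d}(W)$.
If $G$ is a minimizer for $sW$, then (\ref{mono}) gives
$J_{\lambda}(sW,G)>0$. This means $e_{d}(sW)>e_{d}(W)$.

A minimizer $G$ for $W$ has no zero in $[0,s_{\lambda}]$. Indeed, if
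$G=(s-a)G_{1}$ with $0\leq a\leq s_{\lambda}$, then (\ref{EL}) and
(\ref{mono}) give the contradiction
\[
0=J_{\lambda}((s-a)W,G_{1})>(s_{\lambda}-a)J_{\lambda}(W,G_{1})\geq0.
\]
In particular, evaluation at $0$ is injective on the null space. So the
minimizer is unique up to a factor.

\textbf{(3)} \emph{Item 2.} In (\ref{ed}) we may restrict $G$ to the
transforms of radial functions in $C_{c}^{\infty}(U_{d})$, by density. Thus
$e_{d}$ is an infimum of continuous functions on $\W_{q}$, and so it is upper
semicontinuous. It is also homogeneous of degree zero, and $\W_{q}\cup\{0\}$
is a closed cone of finite dimension. Hence $e_{d}$ attains its supremum at
some $W_{\ast}\in\W_{q}$. By item 1,
\begin{equation}
\deg W_{\ast}=q,\qquad\mu_{q+1}(d)>\mu_{q}(d).\label{strict}
\end{equation}

From now on $\lambda=\mu_{q}(d)$, $m=2p+q$, and $G_{\ast}$ is the minimizer
for $W_{\ast}$. Let $W\in\W_{q}$ and $\eps>0$. The polynomial
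$W_{\ast}+\eps W$ belongs to $\W_{q}$ and has degree $q$. Let $G_{\eps}$ be
its minimizer, with $\|G_{\eps}\|_{m}=1$. Since
$e_{d}(W_{\ast}+\eps W)\leq\lambda$,
\[
J_{\lambda}(W_{\ast},G_{\eps})+\eps J_{\lambda}(W,G_{\eps})\leq0.
\]
The first term is non-negative. Hence $J_{\lambda}(W,G_{\eps})\leq0$ and
$J_{\lambda}(W_{\ast},G_{\eps})=O(\eps)$. By (C) and step (2), $G_{\eps}$
converges weakly to a non-zero multiple of $G_{\ast}$ along a sequence
$\eps\rightarrow0$. Lower semicontinuity gives
$J_{\lambda}(W,G_{\ast})\leq0$, which is (\ref{saddle}).

\textbf{(4)} \emph{The case of equality.} Consider the linear functional
$\Phi(W):=J_{\lambda}(W,G_{\ast})$ on polynomials of degree at most $q$. We
know that $\Phi\leq0$ on $\W_{q}$ and $\Phi(W_{\ast})=0$. By (\ref{mono}),
\begin{equation}
s_{\lambda}\Phi(W)<\Phi(sW)\leq0\qquad\text{for }W\in\W_{q-1}.\label{neg}
\end{equation}

Every $W\in\W_{q}$ has the classical Markov--Luk\'{a}cs form
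$W=R_{0}^{2}+sR_{1}^{2}$, with real polynomials $R_{0},R_{1}$. Indeed, this
form is preserved under products, and $W$ is a product of a positive constant,
of factors $s+a$ with $a\geq0$, and of factors
\[
(s-z)(s-\overline{z})=(s-|z|)^{2}+2(|z|-\operatorname{Re}z)s.
\]
Both summands $R_{0}^{2}$ and $sR_{1}^{2}$ have degree at most $q$. If
$\Phi(W)=0$, then $\Phi$ vanishes on each of them. By (\ref{neg}), a summand
of degree less than $q$ must then be zero. So $\Phi(W)=0$ implies
$W=R_{0}^{2}$ for even $q$, and $W=sR_{1}^{2}$ for odd $q$.

For $q=2k+1$ we apply this to $W_{\ast}$ and obtain
$\mu_{2k+1}(d)=e_{d+2}(R_{1}^{2})\leq\mu_{2k}(d+2)$. The opposite inequality
follows from $s\W_{2k}\subset\W_{2k+1}$. Therefore
\begin{equation}
\mu_{2k+1}(d)=\mu_{2k}(d+2).\label{odd}
\end{equation}

\textbf{(5)} \emph{The extremal weight for $q=2k$.} We may now take
$W_{\ast}=A^{2}$, with $A$ real and monic of degree $k$. On complex
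polynomials of degree at most $k$, the Hermitian form
$R\mapsto\Phi(R\overline{R})$ is non-positive. By (\ref{neg}) it is negative
definite on those of degree less than $k$. So its null space is spanned by
$A$. Together with step (4), this shows that equality holds in (\ref{saddle})
only for multiples of $A^{2}$. It also gives
\begin{equation}
\Phi(AR)=0\qquad\text{for }\deg R\leq k.\label{orth}
\end{equation}

We locate the roots of $A$ as for orthogonal polynomials. If $A=(s-a)A_{1}$,
then (\ref{orth}) with $R=\overline{A_{1}}$ gives
\[
a=\Phi(sA_{1}\overline{A_{1}})\big/\Phi(A_{1}\overline{A_{1}}).
\]
By (\ref{neg}) the numerator and the denominator are negative, and
$0<a<s_{\lambda}$. If $A=(s-a)^{2}A_{2}$, then
$\Phi(A_{1}^{2})=\Phi(AA_{2})=0$, contrary to (\ref{neg}). Hence $A$ has $k$
simple roots $t_{1}^{2}<\dots<t_{k}^{2}$ in $(0,s_{\lambda})$.

\textbf{(6)} \emph{Identification of the eigenvalue.} We keep $q=2k$. The
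$\Lambda_{j}(d)$ are the min-max values of
$\langle s^{2p}|H|^{2}\rangle_{d}/\langle|H|^{2}\rangle_{d}$ on
$\E_{d}^{2p}$. By (\ref{saddle}), the form $J_{\lambda}(1,\cdot)$ is
non-positive on $\{RG_{\ast}:\deg R\leq k\}$, which has dimension $k+1$. Since
$e_{d}(A^{2})=\lambda$, it is non-negative on
\[
A\E_{d}^{2p+2k}=\{H\in\E_{d}^{2p}:H(t_{j}^{2})=0\text{ for }1\leq j\leq k\},
\]
which has codimension at most $k$. The min-max principle gives
$\Lambda_{k+1}(d)=\lambda=\mu_{2k}(d)$. With (\ref{odd}) this proves item 3.
By (\ref{strict}), all the eigenvalues are simple.

By step (2), $G_{\ast}(t_{j}^{2})\neq0$. Lagrange interpolation therefore
gives
\[
\E_{d}^{2p}=A\E_{d}^{2p+2k}+\{RG_{\ast}:\deg R<k\}.
\]
With respect to the form $J_{\lambda}(1,\cdot)$, the function $AG_{\ast}$ is
orthogonal to the first summand by (\ref{EL}), and to the second by
(\ref{orth}). So $(AG_{\ast})(|\xi|^{2})$ is the Fourier transform of the
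eigenfunction for $\Lambda_{k+1}(d)$. By step (2), the zeros of $AG_{\ast}$ in
$[0,s_{\lambda}]$ are exactly those of $A$. Hence $A=A_{k,d}$, and item 4 is
proved.
\end{proof}

\section{Conclusion and open problems}

With arbitrary smooth coefficients, Harmonic Dimension $p+1$ already
approximates $\K$ to any accuracy. With constant coefficients, the widths of
$\K$ for $\Delta^{p}$ in the ball run through the radial spectrum, one
eigenvalue for each unit of Harmonic Dimension, as in Kolmogorov's theorem.
The following questions are not settled here.

\begin{enumerate}
\item In the ball, for $M>p$ and $N>n$, we have the two-sided bound
(\ref{twosided}) but no exact value. What is the asymptotic constant when $N$
is comparable to $M^{n}$?

\item Does $M^{2p}\hd_{M,0}^{c}(\K)$ converge for every convex domain and
every constant coefficient $L$, and to what limit?

\item Does item 2 of Theorem \ref{TAll} have an analog for operators without
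unique continuation?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Aro} N. Aronszajn, A unique continuation theorem for solutions of
elliptic partial differential equations or inequalities of second order,
\emph{J. Math. Pures Appl.} 36 (1957), 235--249.

\bibitem{Car} E. Carneiro, C. Gonz\'{a}lez-Riquelme, L. Oliveira, A. Olivo,
S. Ombrosi, A. P. Ramos and M. Sousa, Sharp embeddings between weighted
Paley--Wiener spaces, arXiv:2304.06442.

\bibitem{Gar} S. J. Gardiner, \emph{Harmonic Approximation}, Cambridge
University Press, 1995.

\bibitem{GIT} D. V. Gorbachev, V. I. Ivanov and S. Yu. Tikhonov, Uncertainty
principles for eventually constant sign bandlimited functions,
arXiv:1904.11328.

\bibitem{HV} J. J. Holt and J. D. Vaaler, The Beurling--Selberg extremal
functions for a ball in Euclidean space, \emph{Duke Math. J.} 83 (1996),
203--248.

\bibitem{Kol} A. Kolmogoroff, \"{U}ber die beste Ann\"{a}herung von Funktionen
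einer gegebenen Funktionenklasse, \emph{Ann. of Math.} 37 (1936), 107--110.

\bibitem{K0} O. Kounchev, Harmonicity modulus and applications to the
approximation by polyharmonic functions, arXiv:1005.4970.

\bibitem{K1} O. Kounchev, Infinite-dimensional generalization of Kolmogorov
widths, arXiv:1103.1906.

\bibitem{K2} O. Kounchev, On a hierarchy of infinite-dimensional spaces and
related Kolmogorov-Gelfand widths, arXiv:1104.0791.

\bibitem{K3} O. Kounchev, Multidimensional Chebyshev spaces, hierarchy of
infinite-dimensional spaces and Kolmogorov-Gelfand widths, arXiv:1105.0786.

\bibitem{MM} A. A. Melkman and C. A. Micchelli, Spline spaces are optimal for
$L^{2}$ $n$-width, \emph{Illinois J. Math.} 22 (1978), 541--564.

\bibitem{Pin} A. Pinkus, \emph{$n$-Widths in Approximation Theory}, Springer,
1985.

\bibitem{Wal} J. L. Walsh, The approximation of harmonic functions by harmonic
polynomials and by harmonic rational functions, \emph{Bull. Amer. Math. Soc.}
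35 (1929), 499--544.

\end{thebibliography}

\end{document}
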